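# Kernel-free effective sample size for Markov chain Monte Carlo via optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** An effective sample size can be defined as the number of independent draws that approximate the target law as accurately as a given Markov chain path. The existing intrinsic version measures accuracy with a kernel chosen by the analyst. We determine what happens when the kernel is removed. We first show that a chain with a bounded transition density and a spectral gap becomes an exactly independent sample after its $n$ states are shuffled and $O(\sqrt n)$ of them are replaced. A bounded integral probability metric is therefore asymptotically blind to the autocorrelation of such chains exactly when its risk decays more slowly than $n^{-1/2}$. We then find the limiting effective sample size for the geodesic Wasserstein distance in every dimension $d\ge2$. It depends only on the target and on how often states are repeated exactly, hence for Metropolis–Hastings only on the target and the acceptance probability. The formula holds for every stationary process with polynomial mixing exponent above $1/(d-1)$, and this exponent is sharp. The local efficiency in the formula is Kish's ratio in dimension two and tends to the perplexity as the dimension grows.

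## 1 Introduction

An effective sample size (ESS) converts a correlated Markov chain Monte Carlo (MCMC) path into a number of independent draws. The conversion requires a loss. Classical versions use the error of a chosen scalar or vector average (Vats et al., 2019), and on a manifold they depend on coordinates. You (2026) avoids coordinates by comparing the empirical law $\hat\Pi_n=n^{-1}\sum_{t=1}^n\delta_{X_t}$ with the target $\Pi$ in maximum mean discrepancy (MMD). The resulting kernel ESS is governed by an integrated autocorrelation time. It depends, however, on a positive-definite kernel, and valid kernels on curved spaces are not easy to find.

This paper asks whether the kernel can be dispensed with. A Riemannian manifold already carries a loss that involves no choices, the Wasserstein distance
$$
W_1(\hat\Pi_n,\Pi)=\sup\Big\{\int f\,d(\hat\Pi_n-\Pi):\ f\text{ is 1-Lipschitz for the geodesic distance}\Big\}.
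$$
We compute the ESS that this loss defines, and find that mixing has dropped out of it.

The central formula is easiest to state for a Metropolis–Hastings chain. Let the dimension be $d\ge2$, let $\pi$ be the target density, and let $\alpha(x)$ be the probability of accepting a move from $x$. Then
$$
\frac{\mathrm{ESS}_W^{(n)}}{n}\longrightarrow
\left(\frac{\int\pi^{1-1/d}\,dx}{\int\pi^{1-1/d}\,\theta_d(\alpha(x))^{-1/d}\,dx}\right)^{d},
$$
where the function $\theta_d$ depends only on the dimension, $\theta_d(1)=1$, and
$$
\theta_2(\alpha)=\frac{\alpha}{2-\alpha},\qquad
\lim_{d\to\infty}\theta_d(\alpha)=\exp\Big\{-\sum_{j\ge1}j\alpha^2(1-\alpha)^{j-1}\log j\Big\}.
$$
A geometrically ergodic sampler that never rejects thus has $\mathrm{ESS}_W^{(n)}\sim n$, however small its steps are.

Three further results explain the formula. First, the loss of mixing information is not special to $W_1$. A finite-sample coupling shows that, for regular chains, it affects every bounded integral probability metric whose rate is slower than $n^{-1/2}$, and no other. Second, the Wasserstein formula needs neither the Markov property nor a finite autocorrelation time. We identify the exact polynomial mixing threshold for it. Third, the two displayed values of $\theta_d$ correspond to the familiar summaries $1/\sum w_i^2$ (Kish, 1965) and $\exp(-\sum w_i\log w_i)$ (Cappé et al., 2008) of the atom masses $w_i$ of $\hat\Pi_n$. These two summaries are the low- and high-dimensional ends of one risk ratio.

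For independent samples the Wasserstein risk has a long history, starting with Ajtai et al. (1984). Barthe and Bordenave (2013) and Dereich et al. (2013) bounded it above and below for general densities, with two constants that they conjectured to be equal. Equality of such constants was proved by Xu (2026) for quadratic cost and by Huesmann and Wachtel (2026) for all powers. The planar uniform case was settled by Armegioiu et al. (2026) and Huang et al. (2026), and Coste and Goldman (2026) treat importance sampling. We claim no novelty for independent samples, apart from the high-dimensional estimate in Theorem 5. Talagrand (1992) found the bipartite matching constant up to a factor $1+O(d^{-1}\log d)$. That is too coarse here, because the ESS involves the $d$th power of the constant.

For dependent sequences, the results known to us give rates with unmatched constants that depend on mixing (Fournier and Guillin, 2015; Bobkov and Ledoux, 2021; Borda, 2023). Deb and Mukherjee (2024) showed that independent-sample rates over rich function classes can survive long-range dependence. Han and Niles-Weed (2024) showed that shuffling makes independent, non-identically distributed variables nearly i.i.d.; our coupling has the same spirit for dependent variables.

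Section 2 defines the ESS and its flat benchmark. Section 3 contains the population theory, and Section 4 gives an estimator. Section 5 treats examples on the sphere, and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Wasserstein ESS as a distributional risk ratio

Let $\{X_t\}_{t\in\mathbb Z}$ be strictly stationary on a Polish space $M$, with marginal law $\Pi$. For a class $\mathcal F$ of integrable functions, put
$$
R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\int f\,d(\hat\Pi_n-\Pi)\Big|.
$$
We assume that such suprema can be restricted to a countable subclass. Write $R_n^{\rm iid}(\mathcal F)$ for the same risk under independent sampling. It is nonincreasing in $n$, since an empirical law is the average of its leave-one-out versions.

**Definition 1 (Risk-matching ESS).** Set
$$
\mathrm{ESS}_{\mathcal F}^{(n)}=\inf\{m\ge1:\ R_m^{\rm iid}(\mathcal F)\le R_n(\mathcal F)\}.
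$$
When $\mathcal F$ consists of the 1-Lipschitz functions, we write $\mathrm{ESS}_W^{(n)}$.

The unit ball of the reproducing-kernel Hilbert space of a kernel $k$ gives the MMD. Matching its mean square gives the kernel ESS of You (2026), denoted $\mathrm{ESS}_k^{(n)}$.

The limit of $\mathrm{ESS}_W^{(n)}/n$ is expressed through a flat model with repeated points. Fix $d\ge2$. Call a nonnegative sequence $\rho=(\rho_j)_{j\ge1}$ *admissible* if
$$
[\rho]:=\sum_{i\ge0}2^{i/d}\Big(\sum_{2^i\le j<2^{i+1}}\rho_j\Big)^{1-1/d}<\infty .
$$
For real $n>0$, let $\mathcal P_j$ be independent Poisson processes on $\mathbb R^d$ with intensities $n\rho_j/j$. With $Q=[-\frac12,\frac12]^d$, define
$$
Z_n^\rho=\sum_j\Big(\frac jn\mathcal P_j-\rho_j\,\mathrm{Leb}\Big),\qquad
F_n(\rho)=\mathbb E\sup\Big\{\int f\,dZ_n^\rho:\ f\text{ 1-Lipschitz},\ f=0\text{ off }Q\Big\}.
$$
Thus $\rho_j$ is the mass per unit volume carried by points of multiplicity $j$. The sequence $\mathbf e=(1,0,0,\ldots)$ describes sampling without repeats. Put $A_n=F_n(\mathbf e)$, and let
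$$
r_n=(n^{-1}\log n)^{1/2}\quad(d=2),\qquad r_n=n^{-1/d}\quad(d\ge3).
$$

**Definition 2 (Local efficiency).** For an admissible probability law $q$ on the positive integers,
$$
\theta_d(q)=\lim_{n\to\infty}\{A_n/F_n(q)\}^d .
$$

Appendix B shows that this limit exists and is positive, and that $A_n\asymp r_n$. For $d\ge3$ it also shows that $c_d(q)=\lim_n n^{1/d}F_n(q)$ exists.

By a *Metropolis–Hastings chain* we mean a $\Pi$-reversible chain with kernel
$$
\{1-\alpha(x)\}\delta_x+\alpha(x)J(x,\cdot),
$$
where $\alpha>0$ and each $J(x,\cdot)$ is atomless. The jump kernel $J$ is reversible for $\nu=\alpha\Pi/\bar\alpha$, where $\bar\alpha=\int\alpha\,d\Pi$ (Douc and Robert, 2011).

## 3 Population theory

We begin with a finite-sample result that applies to all bounded classes at once. We then specialize to the Wasserstein loss, where much weaker assumptions suffice and the limit can be evaluated.

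### 3.1 Which losses detect autocorrelation

**Assumption 1 (Regular chain).** The process is a Markov chain with transition density $p(x,y)$ relative to $\Pi$. Its transition operator has norm $\lambda<1$ on the mean-zero functions in $L^2(\Pi)$. The conditional density of $X_t$ given all other states,
$$
h_t(y)=\frac{p(X_{t-1},y)\,p(y,X_{t+1})}{\int p(X_{t-1},z)\,p(z,X_{t+1})\,\Pi(dz)},
$$
satisfies $\chi^2:=\mathbb E\int(h_0-1)^2\,d\Pi<\infty$.

If $p\le p_{\max}$, then $\chi^2\le p_{\max}^2$. Reversibility is not required.

**Theorem 1 (Coupling with an independent sample).** *Under Assumption 1, for every $n$ the chain can be coupled with a random permutation $\sigma$ of $\{1,\ldots,n\}$ and with i.i.d. draws $Y_1,\ldots,Y_n$ from $\Pi$ so that*
$$
\mathbb E\,\#\{i:\ X_{\sigma(i)}\ne Y_i\}\le\Big(\frac{5\chi^2n}{1-\lambda}\Big)^{1/2}.
$$

The dependence on $n$ and on $1-\lambda$ cannot be improved, even when $p\le2$; see Appendix A. Since $\hat\Pi_n$ ignores the order of the path, the theorem controls every risk of the form $R_n(\mathcal F)$.

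**Corollary 2 (Dichotomy of losses).** *Suppose that $\sup f-\inf f\le1$ for all $f\in\mathcal F$, and that some $f\in\mathcal F$ is not $\Pi$-almost surely constant. Under Assumption 1,*
$$
|R_n(\mathcal F)-R_n^{\rm iid}(\mathcal F)|\le\Big(\frac{5\chi^2}{(1-\lambda)n}\Big)^{1/2}. \tag{1}
$$
*Moreover, $R_n(\mathcal F)/R_n^{\rm iid}(\mathcal F)\to1$ for every such chain with target $\Pi$ if and only if $\sqrt n\,R_n^{\rm iid}(\mathcal F)\to\infty$.*

With rejections, the independent benchmark acquires weights.

**Corollary 3 (Metropolis–Hastings output).** *Consider a Metropolis–Hastings chain with $\inf\alpha>0$ whose stationary jump chain satisfies Assumption 1 relative to $\nu$. Let $(Y_i',G_i')$, $i\le\lceil\bar\alpha n\rceil$, be i.i.d., with $Y_i'\sim\nu$ and $G_i'$ conditionally geometric on $\{1,2,\ldots\}$ with parameter $\alpha(Y_i')$. There is a coupling with*
$$
\mathbb E\,d_{\rm TV}\Big(\hat\Pi_n,\ \frac{\sum_iG_i'\delta_{Y_i'}}{\sum_iG_i'}\Big)=O(n^{-1/2}).
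$$

Two such samplers with the same $\Pi$ and $\alpha$ therefore have the same risk up to $O(n^{-1/2})$, uniformly over the classes in Corollary 2.

### 3.2 The limiting Wasserstein ESS

Let $\beta(m)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge m}$ and the product of their laws.

**Assumption 2 (State space and dependence).** The space $M$ has dimension $d\ge2$. It is either a closed connected Riemannian manifold, or $\mathbb R^d$ with $\Pi$ having all moments. The target has a density $\pi$ relative to volume, and
$$
\beta(m)=O(m^{-s})\quad\text{for some }s>\frac1{d-1}.
$$

The density need not be continuous, bounded or positive. Every geometrically ergodic chain meets the dependence condition, including samplers that update one coordinate at a time.

Define the multiplicity of the current state and its conditional law by
$$
N=\#\{t\in\mathbb Z:\ X_t=X_0\},\qquad q_x(j)=\mathbb P(N=j\mid X_0=x).
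$$

**Theorem 4 (Asymptotic Wasserstein ESS).** *Under Assumption 2, $q_x$ is admissible for $\Pi$-almost every $x$, and*
$$
\frac{W_1(\hat\Pi_n,\Pi)}{A_n}\longrightarrow I:=\int_M\pi(x)^{1-1/d}\,\theta_d(q_x)^{-1/d}\,dx<\infty
$$
*in $L^1$. With $I_0=\int_M\pi^{1-1/d}\,dx$,*
$$
\frac{\mathrm{ESS}_W^{(n)}}n\longrightarrow\Big(\frac{I_0}{I}\Big)^d. \tag{2}
$$

For a Metropolis–Hastings chain, the numbers of repeats before and after time zero are independent and geometric given $X_0=x$. Once the chain has left $x$, it almost surely never returns to that point. Hence
$$
q_x(j)=j\,\alpha(x)^2\{1-\alpha(x)\}^{j-1}. \tag{3}
$$
The function $\theta_d(\alpha)$ of the introduction is the local efficiency of this law.

### 3.3 What the local efficiency measures

Let $\omega_d$ be the volume of the Euclidean unit ball and $\gamma_{\rm E}$ Euler's constant.

**Theorem 5 (From Kish's ratio to perplexity).** *Let $N$ have an admissible law $q$.*

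1. *In every dimension, $\theta_d(q)\le\mathbb E N^{-1}$.*
2. *In dimension two, $\theta_2(q)=1/\mathbb EN$.*
3. *Suppose $\kappa=\mathbb EN\cdot\mathbb EN^{-1}<\infty$. For $d\ge3$,*
$$
\exp\Big(\frac{\mathbb E\log N-\gamma_{\rm E}}d\Big)\le\omega_d^{1/d}c_d(q)\le\Big\{\Gamma\Big(1+\frac1d\Big)+12\kappa\Big(\frac78\Big)^{d/4}\Big\}\,\mathbb EN^{1/d}, \tag{4}
$$
*and $\omega_d^{1/d}c_d(\mathbf e)\ge\Gamma(1+1/d)$. For a universal constant $C$ and all $d\ge2$,*
$$
|\log\theta_d(q)+\mathbb E\log N|\le\frac{C\kappa}d,\qquad
|\log\theta_d(q)+d\log\mathbb EN^{1/d}|\le\frac{C\kappa}d. \tag{5}
$$

By part 1, the limit in (2) is at most one, with equality exactly when states are never repeated. Negative dependence can push the kernel ESS above $n$, but it brings no first-order gain here. Part 3 also determines the independent-sample constant $c_d(\mathbf e)$ up to a relative error that is exponentially small in $d$.

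For the law (3), $\mathbb EN=(2-\alpha)/\alpha$ and $\mathbb EN^{-1}=\alpha$. Thus $\kappa\le2$, and (5) is uniform over all Metropolis–Hastings chains.

### 3.4 Sharpness of the dependence condition

**Proposition 6 (Mixing threshold).** *On every $M$ in Assumption 2 and for every $0<s<1$, there is a stationary reversible chain with $\beta(m)=O(m^{-s})$, $N=1$ almost surely, and a bounded, compactly supported target density, such that the following hold.*

1. *If $s<1/(d-1)$, then $\mathrm{ESS}_W^{(n)}/n\to0$, so (2) fails.*
2. *If $s>1/(d-1)$, then $\mathrm{ESS}_W^{(n)}/n\to1$, while $\mathrm{ESS}_k^{(n)}=O(n^s)$ for every bounded continuous characteristic kernel $k$.*

## 4 Estimation

Because (2) contains no autocorrelation time, no lag window is needed. Let $N_{t,n}$ be the number of occurrences of $X_t$ in $X_1,\ldots,X_n$, and let $\tilde\pi$ be any positive multiple of $\pi$. Define
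$$
\widehat{\mathrm{ESS}}_W=n\left(\frac{\sum_{t=1}^n\tilde\pi(X_t)^{-1/d}}{\sum_{t=1}^n\tilde\pi(X_t)^{-1/d}N_{t,n}^{1/d}}\right)^d .
$$
For Metropolis–Hastings output this takes linear time, and it uses only holding times and density values that the sampler has already computed.

**Theorem 7 (Accuracy of the multiplicity estimator).** *For a Metropolis–Hastings chain satisfying Assumption 2, the ratio $\widehat{\mathrm{ESS}}_W/\mathrm{ESS}_W^{(n)}$ converges almost surely to a constant in $[e^{-C/d},e^{C/d}]$, where $C$ is universal.*

The estimator is not claimed to be consistent in a fixed dimension. The constant supplied by our proof is large and has not been optimized.

## 5 Examples on the sphere

**Example 5.1 (Small steps).** Take the uniform target on $\mathbb S^2$ and von Mises–Fisher random-walk proposals. Every proposal is accepted, so $\mathrm{ESS}_W^{(n)}/n\to1$ for each concentration. For a continuous characteristic kernel, the feature autocorrelations are nonnegative and tend to one at each lag as the concentration grows. The limiting value of $\mathrm{ESS}_k^{(n)}/n$ therefore tends to zero.

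**Example 5.2 (A multimodal target).** On a closed manifold, continuous positive target and proposal densities give the hypotheses of Corollary 3 and Theorem 4. This covers both samplers in the spherical mixture experiment of You (2026). For each of them,
$$
\frac{\mathrm{ESS}_W^{(n)}}n\longrightarrow\left(\frac{\int\sqrt\pi\,dx}{\int\sqrt{\pi(2-\alpha)/\alpha}\,dx}\right)^2 .
$$
The reported mean acceptance rates are $0.734$ for the chain that failed to cross modes and $0.526$ for the chain that mixed well. If $\alpha$ is treated as constant, purely for illustration, the limits are $0.58$ and $0.36$. The poorly mixing chain comes out ahead.

## 6 Discussion

A coordinate-free ESS with no kernel exists, but in long runs it measures how finely the distinct states cover the target. It does not measure how quickly the sampler travels between them. Corollary 2 shows that changing the metric cannot repair this unless the new loss has the root-$n$ rate, as the MMD of a bounded kernel does. The smoothing performed by the kernel is what allows the kernel ESS to report on mixing.

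The Wasserstein limits hold for a fixed sampler in a fixed dimension, and they can be approached slowly. For a fixed target on a closed manifold, (1) makes mixing negligible once $n^{1-2/d}$, or $\log n$ when $d=2$, is large compared with $\chi^2/(1-\lambda)$. Before then, an unvisited mode can dominate the error. The estimator of Section 4 is therefore not a convergence diagnostic.

Several questions remain. We have no closed form for $\theta_d$ when $2<d<\infty$, and we do not know whether $\theta_d(q)\ge1/\mathbb EN$ always holds. We have also not treated the endpoint $s=1/(d-1)$ or the distances $W_p$ with $p>1$.

## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4, 259–264.

Alishahi, K. and Sharifitabar, M. (2008). Volume degeneracy of the typical cell and the chord length distribution for Poisson–Voronoi tessellations in high dimensions. *Adv. Appl. Probab.* 40, 919–938.

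Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 433–477.

Armegioiu, V., Goldman, M., Grotto, F. and Trevisan, D. (2026). Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.

Barthe, F. and Bordenave, C. (2013). Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*. arXiv:1103.2734.

Bobkov, S. G. and Ledoux, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31, 2567–2584.

Borda, B. (2023). Empirical measures and random walks on compact spaces in the quadratic Wasserstein metric. *Ann. Inst. H. Poincaré Probab. Statist.* 59. arXiv:2110.00295.

Cappé, O., Douc, R., Guillin, A., Marin, J.-M. and Robert, C. P. (2008). Adaptive importance sampling in general mixture classes. *Stat. Comput.* 18, 447–459.

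Coste, S. and Goldman, M. (2026). The Wasserstein cost of importance sampling. arXiv:2605.30055.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dereich, S., Scheutzow, M. and Schottstedt, R. (2013). Constructive quantization: approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.* 49. arXiv:1108.5346.

Douc, R. and Robert, C. P. (2011). A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms. *Ann. Statist.* 39, 261–277.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 707–738.

Goldstein, S. (1979). Maximal coupling. *Z. Wahrsch. Verw. Gebiete* 46, 193–204.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

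Huang, W., Wang, R., Wu, Y. and Meng, D. (2026). Exact endpoint asymptotics and almost-sure limits for uniform empirical measures in two dimensions. arXiv:2610.21070.

Huesmann, M. and Wachtel, A. (2026). Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066.

Kish, L. (1965). *Survey Sampling*. Wiley.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24, 857–866.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Talagrand, M. (1992). Matching random samples in many dimensions. *Ann. Appl. Probab.* 2, 846–856.

Vats, D., Flegal, J. M. and Jones, G. L. (2019). Multivariate output analysis for Markov chain Monte Carlo. *Biometrika* 106, 321–337.

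Xu, Y. (2026). Random matching between distinct distributions in two dimensions. arXiv:2610.40509.

You, K. (2026). Intrinsic effective sample size for manifold-valued Markov chain Monte Carlo via kernel discrepancy. arXiv:2605.03266.

## A Proofs of the coupling results

**Proof of Theorem 1.** Let $\sigma$ be a uniform permutation independent of the chain. Put $Z_i=X_{\sigma(i)}$, and let $\nu_i$ be the conditional law of $Z_i$ given $Z_1,\ldots,Z_{i-1}$. As in Marton (1996), generate the pairs $(Z_i,Y_i)$ in order, each from a maximal coupling of $\nu_i$ and $\Pi$. Then draw $(X,\sigma)$ from its conditional law given $Z$. The $Y_i$ are i.i.d. with law $\Pi$, and
$$
\mathbb P(Z_i\ne Y_i)=\mathbb E\,d_{\rm TV}(\nu_i,\Pi).
$$

By convexity, the right side can only increase if we also condition on $\sigma(1),\ldots,\sigma(i-1)$. Let $U$ be the set of the $m=n-i+1$ unused indices. Then $\sigma(i)$ is uniform on $U$ and independent of the chain. For $t\in U$, the revealed states are among the $X_u$ with $u\ne t$. By the tower property, the conditional density of $Z_i$ is therefore the conditional expectation of $m^{-1}\sum_{t\in U}h_t$. Jensen's inequality gives
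$$
\mathbb P(Z_i\ne Y_i)\le\frac1{2m}\max_{|U|=m}\Big(\int\mathbb E\Big[\sum_{t\in U}\{h_t(y)-1\}\Big]^2\,\Pi(dy)\Big)^{1/2}.
$$

For almost every $y$, the sequence $h_t(y)$ is stationary with mean one. The variable $h_0(y)$ depends on times at most $1$, and $h_r(y)$ on times at least $r-1$. For $r\ge2$, the Markov property bounds their absolute correlation by $\lambda^{r-2}$. The integral above is thus at most
$$
m\chi^2\Big(3+\frac2{1-\lambda}\Big)\le\frac{5m\chi^2}{1-\lambda}.
$$
Sum over $i$ and use $\sum_{m\le n}(2\sqrt m)^{-1}\le\sqrt n$. ∎

**Proof of Corollary 2.** Replacing one point changes the supremum by at most $1/n$. This proves (1) and the sufficiency of the condition.

Conversely, suppose $\liminf\sqrt n\,R_n^{\rm iid}(\mathcal F)<\infty$. Take $f\in\mathcal F$ that is not almost surely constant, and let $B=\{f>\int f\,d\Pi\}$. Consider the chain that, with probability $\lambda$, redraws from $\Pi$ conditioned on its current cell of $\{B,B^c\}$, and otherwise redraws from $\Pi$. It is uniformly ergodic and satisfies Assumption 1. The asymptotic variance of the average of $f$ is
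$$
\operatorname{Var}_\Pi f+\frac{2\lambda}{1-\lambda}\operatorname{Var}_\Pi\mathbb E_\Pi(f\mid 1_B),
$$
which diverges as $\lambda\uparrow1$. By the central limit theorem and Fatou's lemma, $\liminf\sqrt n\,R_n(\mathcal F)$ can be made arbitrarily large. The risk ratio then does not tend to one. ∎

The same chain with $\Pi(B)=1/2$ has $p\le2$. Its number of visits to $B$ has standard deviation asymptotic to $\frac12\{n(1+\lambda)/(1-\lambda)\}^{1/2}$, compared with $\frac12\sqrt n$ under independence. For $\lambda\ge1/2$ and large $n$, every coupling must therefore replace on average a constant multiple of $\{n/(1-\lambda)\}^{1/2}$ points.

**Proof of Corollary 3.** The path is generated by a jump chain $Y_1,Y_2,\ldots$ started from $\Pi$, with conditionally independent geometric holding times $G_i$. Since $d\Pi/d\nu$ is bounded, $d_{\rm TV}(\Pi J^m,\nu)=O(\lambda^m)$. A maximal coupling (Goldstein, 1979) therefore makes $Y$ agree with a stationary jump chain at all but $O(1)$ indices on average.

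Put $K=\lceil\bar\alpha n\rceil$. By Theorem 1, the points $Y_1,\ldots,Y_K$ can be matched with equal points among $Y_1',\ldots,Y_K'$, apart from $O(\sqrt n)$ points on average. Conditionally on all locations, give matched points a common holding time and the other points independent holding times. Let $S=\sum_{i\le K}G_i\delta_{Y_i}$, and define $S'$ likewise.

Write $|\mu|_1$ for the total variation mass of a signed measure. Since $\inf\alpha>0$, we have $\mathbb E|S-S'|_1=O(\sqrt n)$. The i.i.d. sum $S'(M)$ has mean $n+O(1)$ and variance $O(n)$. Hence $\mathbb E|S'(M)-n|$ and $\mathbb E|S(M)-n|$ are $O(\sqrt n)$. Finally, $S$ and $n\hat\Pi_n$ are occupation measures of initial segments of the same path, so $|S-n\hat\Pi_n|_1=|S(M)-n|$. The triangle inequality completes the proof. ∎

## B Proof of the Wasserstein formula

Fix a base point $o$. Let $\mathcal L$ be the class of 1-Lipschitz functions vanishing at $o$, and put $\|\mu\|=\sup_{f\in\mathcal L}\int f\,d\mu$. Then $W_1(\hat\Pi_n,\Pi)=\|\hat\Pi_n-\Pi\|$.

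In the lemmas, $M$ is closed. A Euclidean cube is an isometric subset of a flat torus, and Lipschitz functions extend from subsets. The lemmas therefore also apply on cubes, where the constant in Lemma 8 is proportional to the side length.

We will use the Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18). If $\Phi$ is an integrable function of a Poisson process with intensity $\Lambda$, and inserting the point $z$ changes it by $\Delta_z\Phi$, then $\operatorname{Var}\Phi\le\int\mathbb E(\Delta_z\Phi)^2\,\Lambda(dz)$.

The first lemma is the heat-smoothing argument of Ambrosio et al. (2019), Bobkov and Ledoux (2021) and Borda (2023), applied to signed measures.

**Lemma 8 (Smoothing).** *Let the random signed measures $D_i$ be either a finite independent family or the points of a finite Poisson process. Suppose $\mathbb E\sum|D_i|_1\le an$ and $\mathbb E\sum|D_i|_1^2\le bn$. Put $\mu=n^{-1}(\sum D_i-\mathbb E\sum D_i)$. Then*
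$$
\mathbb E\|\mu\|\le
\begin{cases}
C\,(b^{1/2}r_n+an^{-1/2}),&d=2,\ n\ge2,\\
C\,a^{1-2/d}b^{1/d}r_n,&d\ge3,\ n>0,
\end{cases}
$$
*where $C$ depends only on $M$.*

*Proof.* Let $P_t$ be the heat semigroup and $p_t$ its kernel. For $f\in\mathcal L$ and $0<t\le1$, we have $\|f-P_tf\|_\infty\le C\sqrt t$ (Borda, 2023, Lemma 6). Cauchy–Schwarz in the Laplace eigenbasis gives
$$
\int P_tf\,d\mu\le\|f\|_{H^1}\Big(\iint k_t\,d\mu\,d\mu\Big)^{1/2},\qquad k_t=\int_0^\infty e^{-u}p_{2t+u}\,du .
$$
The standard bound $p_u(x,x)\le C(1+u^{-d/2})$ shows that $k_t(x,x)\le CK_t$, where $K_t=\log(e/t)$ for $d=2$ and $K_t=t^{1-d/2}$ for $d\ge3$. Variances add in the Hilbert space of $k_t$, so $\mathbb E\iint k_t\,d\mu\,d\mu\le CK_tb/n$. Also $\mathbb E|\mu|_1\le2a$. Hence
$$
\mathbb E\|\mu\|\le C\{a\sqrt t+(K_tb/n)^{1/2}\}.
$$
For $d=2$, take $t=1/n$. For $d\ge3$, take $t=\{b/(a^2n)\}^{2/d}$. If this exceeds one, the trivial bound $\mathbb E\|\mu\|\le Ca$ suffices. ∎

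**Lemma 9 (Flat benchmark).** *We have $A_n=O(r_n)$. There is a function $H$ on admissible sequences such that*
$$
F_n(\rho)=H(\rho)A_n+o(r_n),\qquad H(c\rho)=c^{1-1/d}H(\rho),\qquad|H(\rho)-H(\rho')|\le C\big[\,|\rho-\rho'|\,\big].
$$
*For $d=2$, $H(\rho)=(\sum_jj\rho_j)^{1/2}$. For $d\ge3$, the limit $c_d(\rho)=\lim n^{1/d}F_n(\rho)$ exists and $H(\rho)=c_d(\rho)/c_d(\mathbf e)$. If $Q$ is replaced by $wQ$ in the definition of $F_n(\rho)$, the value becomes*
$$
w^{d+1}F_{nw^d}(\rho)=w^dH(\rho)A_n+o(r_n). \tag{6}
$$

*Proof.* Rescaling gives the first expression in (6), and also $F_n(c\rho)=cF_{cn}(\rho)$. The equality in (6) thus follows from the other assertions. Lemma 8 gives $A_n=O(r_n)$.

Suppose $d\ge3$. Applying Lemma 8 to each dyadic range of $j$ gives $F_n(\rho)\le C[\rho]n^{-1/d}$. The quantity $G(L)=LF_{L^d}(\rho)$ is the value per unit volume for the cube $LQ$ at $n=1$, and it is bounded. Test functions supported on cubes with disjoint interiors can be added, so
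$$
G(L)\ge(l\lfloor L/l\rfloor/L)^d\,G(l).
$$
Therefore $G(L)\to\sup G=:c_d(\rho)$. The direct argument for the lower bound in Appendix C gives $c_d(\mathbf e)>0$. Homogeneity follows from rescaling. Superposition, conditional Jensen and the triangle inequality give
$$
F_n(\rho)\le F_n(\rho+\rho')\le F_n(\rho)+F_n(\rho').
$$
Together with $H(\rho)\le C[\rho]$, this gives the continuity bound.

Suppose $d=2$, and put $v=\sum j\rho_j\le2[\rho]^2$. Tile the plane by squares $B$ of area $u/n$, with centres $x_B$. The variables
$$
Y_B=nZ_n^\rho(B),\qquad Y_B'=\sqrt v\,nZ_n^{\mathbf e}(B)
$$
are centred, have variance $uv$, and have laws that do not depend on $n$. After division by $\sqrt u$, both converge in law to $\mathcal N(0,v)$ as $u\to\infty$, and their second moments equal $v$. They can therefore be coupled with $\mathbb E(Y_B-Y_B')^2=u\varepsilon_u$, where $\varepsilon_u\to0$.

Couple the two processes in this way, independently in each square. Moving all mass to the centres changes the expected suprema by $O(n^{-1/2})$. For large $n$, at most $2n/u$ squares meet $Q$. Lemma 8 on $3Q$, with a corner as base point and $D_B=(Y_B-Y_B')\delta_{x_B}$, gives
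$$
\limsup_n r_n^{-1}|F_n(\rho)-\sqrt v\,A_n|\le C\sqrt{\varepsilon_u}.
$$
Let $u\to\infty$. The properties of $H$ follow from its explicit form. ∎

The next lemma shows that a large-scale slope in the test function brings no gain. It lets us match upper and lower bounds without using the boundary results cited in the introduction.

**Lemma 10 (Removing a slope).** *For $\xi\in\mathbb R^d$ with $|\xi|\le1$, let $S(\xi)$ be the supremum of $\int_Q\varphi\,dZ_n^\rho$ over functions on $Q$ such that $|\varphi|\le\varepsilon$ and $y\mapsto\varphi(y)+\xi\cdot y$ is 1-Lipschitz. Then*
$$
\mathbb ES(\xi)\le(1+2\varepsilon)^dH(\rho)A_n+o(r_n).
$$

*Proof.* The reflection $y\mapsto-y$ shows that $S(\xi)$ and $S(-\xi)$ have the same law. The average of a competitor for $\xi$ and a competitor for $-\xi$ is a competitor for $0$. Thus $S(\xi)+S(-\xi)\le2S(0)$, and $\mathbb ES(\xi)\le\mathbb ES(0)$.

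Every competitor for $0$ extends to a 1-Lipschitz function vanishing off $(1+2\varepsilon)Q$. The part of $Z_n^\rho$ outside $Q$ is centred and independent of the part inside. Conditional Jensen bounds $\mathbb ES(0)$ by (6) with $w=1+2\varepsilon$. ∎

**Lemma 11 (Poisson clusters).** *Let $\zeta$ be a random counting measure on $M$ with mass at most $\ell$ and absolutely continuous mean. Let $\ell\rho_j(x)\,dx$ be the mean of the part of $\zeta$ formed by its atoms of mass $j$. Take i.i.d. copies $\zeta_i$ and an independent Poisson variable $K$ with mean $n/\ell$. Then $Z_n=n^{-1}\sum_{i\le K}\zeta_i-\ell^{-1}\mathbb E\zeta$ satisfies*
$$
\mathbb E\Big|\,\|Z_n\|-A_n\int_MH(\rho(x))\,dx\Big|=o(r_n).
$$

*Proof.* Constants may depend on $\ell$. Inserting a cluster changes the supremum over any subset of $\mathcal L$ by at most $\ell\operatorname{diam}(M)/n$. By the Poincaré inequality, every such supremum has standard deviation $O(n^{-1/2})=o(r_n)$. It suffices to find $\mathbb E\|Z_n\|$.

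*Separation.* Discard the clusters that have two distinct atoms within distance $w_0$. The probability of this event tends to zero with $w_0$. By Lemmas 8 and 9, so does its effect on $\mathbb E\|Z_n\|/r_n$ and on $\int H(\rho)$. We may therefore assume that distinct atoms are more than $w_0$ apart. A set of diameter less than $w_0$ then receives at most one atom from each cluster. On such a set, the atoms of mass $j$ form independent Poisson processes with intensities $n\rho_j(x)\,dx/j$.

*Small cubes.* Fix $0<\varepsilon<1$ and $g\in\mathcal L$. At each $x$ choose an orthonormal frame, and put $\psi(y)=\exp_x(wy)$ for $y\in Q$. Let $\tilde\rho_j$ be $\rho_j\circ\psi$ multiplied by $w^{-d}$ times the Jacobian of $\psi$. By the differentiation theorems of Lebesgue and Rademacher, the following hold for almost every $x$ and all sufficiently small $w$.

- The set $\psi(Q)$ avoids $o$, has diameter less than $w_0$, and has volume at least $w^d/2$.
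- The map $\psi$ multiplies distances by a factor between $w/(1+\varepsilon)$ and $w(1+\varepsilon)$.
- $\sum_j\int_Q|\tilde\rho_j-\rho_j(x)|\le\varepsilon$ and $\big|\int_{\psi(Q)}H(\rho)-w^dH(\rho(x))\big|\le\varepsilon w^d$.
- $|g(\psi(y))-g(x)-w\,\xi\cdot y|\le\varepsilon w$ on $Q$, where $\xi=\nabla g(x)$.

Vitali's covering theorem gives finitely many disjoint such cubes $Q_i$, with centres $x_i$ and widths $w_i$, whose complement $U$ satisfies $\int_U\{H(\rho)+\sum_j\rho_j\}\le\varepsilon$. Consequently
$$
\sum_iw_i^d\le C,\qquad\sum_iw_i^dH(\rho(x_i))=\int H(\rho)+O(\varepsilon),\qquad\mathbb E\big\|Z_n|_U\big\|\le C\sqrt\varepsilon\,r_n,
$$
where the last bound comes from Lemma 8.

For one cube, put $m=nw^d$, and define $\tilde Z$ by $\int_{\psi(Q)}f\,dZ_n=w^d\int_Qf\circ\psi\,d\tilde Z$. This is the flat model at level $m$ with variable intensity $\tilde\rho$. Couple it with $Z_m^{\rho(x)}$ by sharing the common part of the intensities. Lemma 8 on $3Q$, with a corner as base point, $a=\varepsilon$ and $b=\ell\varepsilon$, gives
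$$
\mathbb E\sup\Big\{\int_Q\varphi\,d(\tilde Z-Z_m^{\rho(x)}):\ \varphi\text{ 3-Lipschitz},\ |\varphi|\le2\Big\}\le C\sqrt\varepsilon\,r_m. \tag{7}
$$
Note that $w^{d+1}r_m\sim w^dr_n$ and $w^{d+1}A_m=w^dA_n+o(r_n)$.

*Lower bound.* For each cube, take a 1-Lipschitz $\varphi_i$ vanishing off $Q$. Define $f=w_i(1+\varepsilon)^{-1}\varphi_i\circ\psi_i^{-1}$ on $Q_i$ and $f=0$ on $U$. A geodesic leaving a cube crosses its boundary, where $f=0$, so $f\in\mathcal L$. Optimizing the $\varphi_i$ separately and using (6) and (7), we obtain
$$
\mathbb E\|Z_n\|\ge A_n\int H(\rho)-C\sqrt\varepsilon\,r_n-o(r_n).
$$

*Upper bound.* Let $\mathcal L_g=\{f\in\mathcal L:\|f-g\|_\infty<\varepsilon\min_iw_i\}$. For $f\in\mathcal L_g$, write on each cube
$$
f(\psi(y))=g(x)+w\,\xi\cdot y+w\,\varphi(y).
$$
Then $|\varphi|\le2\varepsilon$, and $\varphi(y)+\xi\cdot y$ is $(1+\varepsilon)$-Lipschitz. The integral of the affine part does not depend on $f$ and has mean zero. Apply (7) to $\varphi$ and Lemma 10 to $\varphi/(1+\varepsilon)$. Summing over the cubes and adding the contribution of $U$ gives
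$$
\mathbb E\sup_{f\in\mathcal L_g}\int f\,dZ_n\le A_n\int H(\rho)+C\sqrt\varepsilon\,r_n+o(r_n),
$$
with $C$ independent of $g$.

By Arzelà–Ascoli, finitely many of the open sets $\mathcal L_g$ cover $\mathcal L$, and the cover does not depend on $n$. Each corresponding supremum has standard deviation $o(r_n)$. The same bound therefore holds for the expectation of their maximum, which is $\mathbb E\|Z_n\|$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 4.** By decreasing $s$, assume that $s<2$ if $d=2$ and $s<1$ if $d\ge3$. Put
$$
\eta=s(1-1/d)-1/d>0 .
$$
Let $S$ be a Borel subset of the closed manifold, or of a fixed cube centred at $o=0$ in the Euclidean case. Put $p=\Pi(S)$ and $V_n=\|(\hat\Pi_n-\Pi)|_S\|$. Define $V_{n,\ell}$ in the same way for the sequence obtained by concatenating independent copies of $(X_1,\ldots,X_\ell)$. For $\ell\ge n$, it has the law of $V_n$.

*Step 1: doubling the block length.* We use the Goldstein–Berbee coupling (Rio, 2017, Theorem 5.1). It provides a copy $X^*$ of the process, independent of $(X_t)_{t\le0}$, such that for every $m\ge1$,
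$$
\mathbb P(X_t\ne X_t^*\text{ for some }t\ge m)=\beta(m).
$$
This couples the block $(X_{1-\ell},\ldots,X_\ell)$ with the two independent blocks $(X_{1-\ell},\ldots,X_0)$ and $(X_1^*,\ldots,X_\ell^*)$. Let $D$ be the difference of their occupation measures restricted to $S$. It has mean zero. If $\tau$ is the last positive time of disagreement, or zero if there is none, then
$$
|D|_1\le2\min(\tau,\ell),\qquad|D|_1\le\sum_{t=1}^\ell\{1_S(X_t)+1_S(X_t^*)\}.
$$
With $u=\min(p,\ell^{-s})$, it follows that $\mathbb E|D|_1^2\le C\ell^2u$. For $d\ge3$ we also have $\mathbb E|D|_1\le C\ell u$. The same bounds hold for a block cut off at time $n$.

For $\ell<n$, apply this coupling independently to the double blocks, of which there are at most $n/\ell$. Lemma 8 applies with $b=C\ell u$, and with $a=Cu$ when $d\ge3$. When $d=2$, we can take $a=b\le C$, because $|D|_1$ is an integer and $s>1$. In both cases,
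$$
\mathbb E|V_{n,\ell}-V_{n,2\ell}|\le C\ell^{1/d}\min(p,\ell^{-s})^{1-1/d}\,r_n .
$$
Sum over successive doublings. For every constant $c$,
$$
\mathbb E|V_n-c|\le\mathbb E|V_{n,\ell}-c|+C\ell^{-\eta}r_n. \tag{8}
$$
Lemma 8 also gives $\mathbb EV_{n,1}\le Cp^{1-1/d}r_n$. Summing from $\ell=1$ and splitting the sum at $\ell=p^{-1/s}$ yields
$$
\mathbb EV_n\le Cp^{\eta/s}r_n. \tag{9}
$$

*Step 2: fixed blocks.* Replacing the number of blocks by a Poisson variable with mean $n/\ell$ changes $V_{n,\ell}$ by $O(n^{-1/2})$ in $L^1$. By Lemma 11,
$$
V_{n,\ell}=A_n\int_SH(\rho^{(\ell)}(x))\,dx+o(r_n)\quad\text{in }L^1,
$$
where
$$
\rho_j^{(\ell)}(x)\,dx=\frac1\ell\sum_{t=1}^\ell\mathbb P(X_t\in dx,\ N_{t,\ell}=j)
$$
and $N_{t,\ell}$ is the number of occurrences of $X_t$ in $X_1,\ldots,X_\ell$.

*Step 3: long blocks.* Since $\Pi$ is atomless, the event that $X_0$ recurs at some time $t\ge m$ is null when past and future are independent. Its probability is therefore at most $\beta(m)$. The same holds for times $t\le-m$. Hence $\mathbb P(N\ge2m)\le2\beta(m)$. Also, $N_{t,\ell}$ differs from the full multiplicity of $X_t$ with probability at most $\beta(t)+\beta(\ell-t+1)$. It follows that
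$$
e_{i,\ell}:=\sum_{2^i\le j<2^{i+1}}\int|\rho_j^{(\ell)}(x)-\pi(x)q_x(j)|\,dx
$$
tends to zero as $\ell\to\infty$, and that $e_{i,\ell}\le2\,\mathbb P(N\ge2^i)\le C2^{-is}$.

Hölder's inequality gives $\int_S[\pi(x)q_x]\,dx\le C\sum_i2^{-i\eta}<\infty$, so $q_x$ is admissible $\Pi$-almost everywhere. Lemma 9, Hölder's inequality and dominated convergence give
$$
\int_S|H(\rho^{(\ell)}(x))-H(\pi(x)q_x)|\,dx\le C\sum_i2^{i/d}e_{i,\ell}^{1-1/d}\longrightarrow0 .
$$
Let $n\to\infty$ and then $\ell\to\infty$ in (8). We obtain
$$
V_n=A_n\int_S\pi(x)^{1-1/d}H(q_x)\,dx+o(r_n)\quad\text{in }L^1. \tag{10}
$$

*Step 4: conclusion.* For $d\ge3$, we have $A_n\sim c_d(\mathbf e)r_n$. For $d=2$, apply (10) to independent uniform points in $Q$. Their risk is at least $cr_n$ by Ajtai et al. (1984), so again $A_n\asymp r_n$. Thus Definition 2 makes sense, with $\theta_d(q)=H(q)^{-d}$. By (6), $A_n$ is regularly varying with index $-1/d$.

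For closed $M$, take $S=M$ in (10). For $M=\mathbb R^d$, apply (9) to the shells $S_i=2^{i+1}Q\setminus2^iQ$. By scaling, their contributions are at most $C2^i\Pi(S_i)^{\eta/s}r_n$. These bounds are summable because $\Pi$ has all moments. Taking $S=2^iQ$ in (10) and letting $i\to\infty$ proves the stated convergence and that $I<\infty$.

Independent sampling is the case $q_x=\mathbf e$. For every $c>0$, the ratio of the independent risk at sample size $\lfloor cn\rfloor$ to the risk of the process at size $n$ therefore tends to $c^{-1/d}I_0/I$. Since the independent risk is nonincreasing, (2) follows. ∎

## C Proof of the efficiency theorem

**Parts 1 and 2.** Put $a=\mathbb EN^{-1}$. The atoms of $Z_n^q$ have intensity $an$, and given their locations the multiplicities are i.i.d. with mean $1/a$. Conditional Jensen gives $F_n(q)\ge A_{an}\sim a^{-1/d}A_n$, which is part 1. Part 2 is contained in Lemma 9.

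For part 3, let $d\ge3$ and write $\omega=\omega_d$, $v=\mathbb EN$ and $Z=Z_1^q$. The marked points $(x_i,j_i)$ form a Poisson process with intensity $(q_j/j)\,dx$, and
$$
c_d(q)=\lim_{L\to\infty}L^{-d}\,\mathbb E\sup\Big\{\int f\,dZ:\ f\text{ 1-Lipschitz},\ f=0\text{ off }LQ\Big\}.
$$
Assign each location $y$ to the point $x(y)$ that attains
$$
T(y)=\min_i\ \omega|y-x_i|^d/j_i .
$$
For fixed $y$, the scores in this minimum and their marks form a Poisson process with intensity $q_j\,dt$. Thus $T(y)$ is standard exponential and independent of the winning mark, which has law $q$. In particular,
$$
\mathbb E\log T(y)=-\gamma_{\rm E},\qquad\omega^{1/d}\,\mathbb E|x(y)-y|=\Gamma(1+1/d)\,\mathbb EN^{1/d}. \tag{11}
$$

**Lower bound in (4).** Let $m=\exp\{(\mathbb E\log N-\gamma_{\rm E})/d\}$, and define
$$
f(y)=\sup_i\Big\{\omega^{-1/d}\,\frac md\log j_i-|y-x_i|\Big\}.
$$
The inequality $z\ge m\{1+\log(z/m)\}$, applied to $z=\omega^{1/d}|y-x_i|$, gives
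$$
\omega^{1/d}f(y)\le-m\{1-\log m+d^{-1}\log T(y)\}.
$$
Also $f(y)\ge-|x(y)-y|$ and $\omega^{1/d}f(x_i)\ge(m/d)\log j_i$. So $f$ is a stationary, integrable, 1-Lipschitz random function.

Truncate $f$ between $\pm\operatorname{dist}(\cdot,(LQ)^c)$ to obtain a valid test function. Campbell's formula and dominated convergence give
$$
\omega^{1/d}c_d(q)\ge\frac md\,\mathbb E\log N+m\Big(1-\log m-\frac{\gamma_{\rm E}}d\Big)=m .
$$
When $q=\mathbf e$, we have $f(y)=-|x(y)-y|$, and (11) gives the bound $\Gamma(1+1/d)$.

**Upper bound in (4).** Let $V_i$ be the volume of the cell assigned to $x_i$, and put $R=\sum_i(j_i-V_i)\delta_{x_i}$. For every test function,
$$
\int f\,dZ=\int\{f(x(y))-f(y)\}\,dy+\int f\,dR. \tag{12}
$$
By stationarity, the expected supremum of the first term is at most
$$
\mathbb E\big[\,|x(0)|\operatorname{vol}\{LQ\cup(LQ-x(0))\}\big]\sim L^d\,\mathbb E|x(0)|.
$$
We show that the second term is exponentially smaller. Put $\varepsilon=(7/8)^{d/4}$.

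*Cell volumes.* Concentration of unweighted Voronoi cell volumes in high dimension is due to Alishahi and Sharifitabar (2008). We need a weighted version. The cell of an inserted point $(0,j)$ has volume
$$
V^{(j)}=\int1\{T(y)>\omega|y|^d/j\}\,dy,
$$
whose mean is $j$. By the Mecke formula, $\mathbb ER=0$.

Let $t,t'$ be standard exponentials and $e,e'$ uniform unit vectors, all independent. Put $y=(jt/\omega)^{1/d}e$ and $y'=(jt'/\omega)^{1/d}e'$. Let $B_l$ and $B_l'$ be the balls about $y$ and $y'$ with volumes $lt$ and $lt'$. Poisson void probabilities give
$$
\mathbb E(V^{(j)}/j)^2=\mathbb E\,e^{\Omega},\qquad\Omega=\sum_l\frac{q_l}l\operatorname{vol}(B_l\cap B_l')\le\min(t,t').
$$
In particular, $\mathbb E(V^{(j)})^2\le2j^2$.

Suppose that $e\cdot e'\le1/2$ and $l\le2^{d/2}j$. If $b$ and $b'$ are the radii of $B_l$ and $B_l'$, then
$$
|y-y'|^2\ge\tfrac12(|y|^2+|y'|^2)\ge\tfrac14(b^2+b'^2).
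$$
By the parallelogram law, $B_l\cap B_l'$ lies in a ball about $(y+y')/2$ of squared radius $\frac78\max(b,b')^2$. The remaining marks have total probability at most $2^{-d/2}v/j$. On the event $e\cdot e'\le1/2$, therefore,
$$
\Omega\le\varepsilon^2(1+v/j)\max(t,t').
$$
The complementary event has probability at most $e^{-d/8}\le\varepsilon^2$ (Ball, 1997, Lemma 2.2). Now use $e^\Omega-1\le\Omega e^{\min(t,t')}$ on the first event and $e^\Omega-1\le e^{\min(t,t')}-1$ on the second. Since $\mathbb E[\max(t,t')e^{\min(t,t')}]=4$ and $\mathbb Ee^{\min(t,t')}=2$, we get
$$
\operatorname{Var}(V^{(j)}/j)\le\varepsilon^2(5+4v/j).
$$
By the Mecke formula and Cauchy–Schwarz, the mean total variation of $R$ per unit volume is
$$
\sum_jq_j\,\mathbb E|V^{(j)}/j-1|\le\varepsilon\sqrt{5+4\kappa}\le3\varepsilon\sqrt\kappa. \tag{13}
$$

*Fluctuations of $R$.* Let $g$ be bounded with compact support, and put $\Phi=\int g(x(y))\,dy$. Inserting $(z,j)$, with cell $C_{z,j}$, changes $\Phi$ by $\int_{C_{z,j}}\{g(z)-g(x(y))\}\,dy$. The square of this change is at most
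$$
2\operatorname{vol}(C_{z,j})^2g(z)^2+2\operatorname{vol}(C_{z,j})\int_{C_{z,j}}g(x(y))^2\,dy .
$$
Take expectations and integrate against $(q_j/j)\,dz$. The first term gives at most $4v\int g^2$. The second gives $2\int\mathbb E[W(y)g(x(y))^2]\,dy$, where
$$
W(y)=\sum_j\frac{q_j}j\int\operatorname{vol}(C_{z,j})\,1\{y\in C_{z,j}\}\,dz .
$$
The pair $(W(y),x(y)-y)$ is stationary, so this equals $2\,\mathbb EW(0)\int g^2$. Translation invariance also gives $\mathbb EW(0)=\sum_j(q_j/j)\,\mathbb E(V^{(j)})^2\le2v$. The Poincaré inequality now yields $\operatorname{Var}\Phi\le8v\int g^2$. Since $\sum_ij_ig(x_i)$ has variance $v\int g^2$,
$$
\mathbb E\Big(\int g\,dR\Big)^2\le(1+\sqrt8)^2v\int g^2\le15v\int g^2. \tag{14}
$$

*Transporting $R$.* Let $\bar f(x)$ be the average of $f$ over the sphere about $x$ of radius $\varrho=2(v/\omega)^{1/d}$. Then $|f-\bar f|\le\varrho$, and $\bar f$ vanishes off $Q'=(L+2\varrho)Q$. Integration along rays gives
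$$
\bar f(x)=\int\nabla f(y)\cdot K(x-y)\,dy,\qquad K(z)=\frac{z\,1\{|z|>\varrho\}}{d\omega|z|^d},\qquad\int|K|^2=\frac{\varrho^{2-d}}{d(d-2)\omega}.
$$
Uniformly in $f$, therefore,
$$
\int f\,dR\le\varrho\,\big|R|_{Q'}\big|_1+\int_{LQ}\Big|\int_{Q'}K(x-y)\,R(dx)\Big|\,dy .
$$
By (13) and (14), the limiting expectation per unit volume is at most
$$
\varrho\,(3\varepsilon\sqrt\kappa+\sqrt5\cdot2^{-d/2})\le6\varrho\varepsilon\sqrt\kappa .
$$
Jensen's inequality gives $v^{1/d}\le\kappa^{1/d}\,\mathbb EN^{1/d}$, so this is at most $12\kappa\varepsilon\,\omega^{-1/d}\,\mathbb EN^{1/d}$. With (11) and (12), this proves (4).

**Proof of (5).** Put $Y=\log N-\mathbb E\log N$. The numbers $\mathbb Ee^Y$ and $\mathbb Ee^{-Y}$ are at least one and have product $\kappa$. Comparing power series gives
$$
\mathbb Ee^{Y/d}-1\le d^{-2}\,\mathbb E(e^{|Y|}-1-|Y|)\le d^{-2}\,\mathbb E(e^Y+e^{-Y}-2)\le(\kappa-1)/d^2 .
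$$
Hence
$$
0\le d\log\mathbb EN^{1/d}-\mathbb E\log N\le(\kappa-1)/d .
$$
Since $d\log\Gamma(1+1/d)=-\gamma_{\rm E}+O(1/d)$, the bounds (4) give
$$
d\log\{\omega^{1/d}c_d(q)\}=\mathbb E\log N-\gamma_{\rm E}+O(\kappa/d).
$$
Subtracting this from the case $q=\mathbf e$ proves (5) for $d\ge3$. For $d=2$, use part 2 and $0\le\log\mathbb EN-\mathbb E\log N\le\log\kappa$. ∎

## D Proofs of the threshold and estimator results

**Proof of Proposition 6.** Along a short geodesic, choose disjoint balls $B_i$, $i\ge1$, with radii proportional to $i^{-2}$ and converging to a point $x_*$. Let $\Pi$ be the mixture of the uniform laws on the $B_i$ with weights $p_i\propto2^{-is}$. Its density is bounded.

Run an independence Metropolis chain on the index. From $i$, propose $i'$ with probability $\nu_{i'}\propto2^{-i'(1+s)}$, and accept with probability $\min(1,2^{i'-i})$. At every step, draw $X_t$ afresh from the uniform law on the current ball. The chain $X$ is reversible and has a transition density, so $N=1$ almost surely.

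Couple two index chains by using the same proposals and acceptance variables. The larger index $i$ remains the larger until it accepts, and at that step both chains accept and merge. This has probability at least $2^{-i}$ per step. Hence
$$
\beta(m)\le2\sum_ip_i\exp(-m2^{-i})=O(m^{-s}).
$$

For part 1, take the least $i$ with $p_i+n\nu_i\le1/2$, so that $2^i\asymp n^{1/(1+s)}$. With probability at least $1/2$, the path misses $B_i$. The test function $\operatorname{dist}(\cdot,B_i^c)$ then gives
$$
\mathbb EW_1(\hat\Pi_n,\Pi)\ge c\,p_i\,i^{-2}\ge c'\,n^{-s/(1+s)}(\log n)^{-2}.
$$
If $s<1/(d-1)$, then $s/(1+s)<1/d$, and this bound is of larger order than $r_n$. The independent risk is $O(r_n)$, so $\mathrm{ESS}_W^{(n)}/n\to0$.

For part 2, the Wasserstein limit is given by Theorem 4. Take $i=\lceil\log_2n\rceil$. The acceptance probability from $i$ is at most $2^{-i}\sum_{i'}2^{i'}\nu_{i'}\le C/n$. The whole path therefore stays in $B_i$ with probability at least $cn^{-s}$ for large $n$. On this event, its MMD from $\Pi$ tends to the MMD between $\delta_{x_*}$ and $\Pi$, which is positive for a characteristic kernel. The mean squared MMD is thus at least $c'n^{-s}$. It is $O(1/m)$ for $m$ independent draws, so $\mathrm{ESS}_k^{(n)}=O(n^s)$. ∎

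**Proof of Theorem 7.** Take $\tilde\pi=\pi$, since constants cancel. Put
$$
I'=\mathbb E[\pi(X_0)^{-1/d}N^{1/d}]=\int\pi(x)^{1-1/d}\sum_jj^{1/d}q_x(j)\,dx .
$$
By (3), the bound (5) applies to every $q_x$ with $\kappa\le2$. Thus $I'<\infty$ and $(I/I')^d\in[e^{-C/d},e^{C/d}]$.

The process is ergodic because $\beta(m)\to0$. For $m<t\le n-m$, the count $N_{t,n}$ lies between the number of occurrences of $X_t$ within $m$ steps of $t$ and its full multiplicity. Apply the ergodic theorem to both bounds and let $m\to\infty$. This gives
$$
\frac1n\sum_t\pi(X_t)^{-1/d}N_{t,n}^{1/d}\to I',\qquad\frac1n\sum_t\pi(X_t)^{-1/d}\to I_0
$$
almost surely. Hence $\widehat{\mathrm{ESS}}_W/n\to(I_0/I')^d$, and dividing by (2) completes the proof. ∎
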